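# How Much Compression Can Local Gradient Tracking Tolerate? A Critical Variance and Sharp Round Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedCOMGATE combines local steps, unbiased compression and local gradient tracking. Its known guarantees rest on an extra assumption that independent, scale-invariant lossy compressors violate. We ask how much compression the unmodified algorithm tolerates without that assumption. With $m$ clients and relative compression variance $q$, there is a critical value $q=m/(m-1)$. On quadratics with condition number $\kappa$, we determine the round complexity under optimal tuning up to universal constants. It grows like $\kappa^{1/2}$ below the critical value, like $\kappa^{2/3}$ at it, and like $\kappa$ above it. Above the critical value, long local runs are necessary for stability. For general strongly convex objectives, we prove the accelerated rate $\kappa^{1/2}$ for $q\le 1/4$, and the rate $(1+q)\kappa$ for every $q$. The first is tight, and the second is tight for large $q$. The same critical value separates convergence from exponential divergence for smooth nonconvex objectives.

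## 1 Introduction

Federated methods save communication by taking several local steps per round and by compressing messages. With heterogeneous data, both techniques need a correction for the differences between local gradients. The FedCOMGATE algorithm of Haddadpour, Kamani, Mokhtari and Mahdavi [1] makes this correction economically: each client keeps one tracking vector and uploads one compressed message, and the server stores only the model.

For an unbiased compressor $Q$ with relative variance $q$, the guarantee in [1] is $O((1+q)\kappa\log(1/\epsilon))$ rounds on strongly convex problems. It requires a further condition [1, Assumption 5]:

$$
\mathbb E\Big\|\frac1m\sum_{j=1}^m Q(z_j)\Big\|^2-\mathbb E\Big\|Q\Big(\frac1m\sum_{j=1}^m z_j\Big)\Big\|^2\le G_q. \tag{1}
$$

If clients compress independently, the inputs $(z,-z,0,\dots,0)$ show that (1) bounds the variance of $Q(z)$ by $m^2G_q$ for every $z$. This excludes all lossy compressors that commute with scaling. Huang, Li and Li [2] pointed out the failure for random sparsification and dithering, and designed different algorithms. To our knowledge, the following question has not been studied.

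> *For which $q$ does FedCOMGATE itself converge without (1), and how fast is it under the best choice of its parameters?*

The answer is governed by

$$
q_m=\Big(1-\frac1m\Big)q
$$

and is summarized in Table 1.

| Reference | Objectives | $q_m<1$ | $q_m=1$ | $q_m>1$ |
|---|---|---|---|---|
| [1], assuming (1) | strongly convex | $O(\kappa)$ | $O(\kappa)$ | $O(\kappa)$ |
| **Theorem 4.2** | quadratic | $\Theta(\kappa^{1/2})$ | $\Theta(\kappa^{2/3})$ | $\Theta(\kappa)$ |
| **Theorem 4.3** | strongly convex | $\Theta(\kappa^{1/2})$ if $q_m\le\frac14$, otherwise $O(\kappa)$ | $O(\kappa)$ | $\Theta(\kappa)$ |

*Table 1: Rounds of FedCOMGATE per constant-factor reduction of the mean squared error, for fixed $m$ and $q>0$. Our results do not assume (1).*

**Contributions.**

- *Stability threshold.* For smooth nonconvex objectives, FedCOMGATE converges with linear speedup when $q_m<1$. When $q_m>1$, every parameter choice diverges exponentially on some convex problem, even one with identical clients.
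- *Exact round complexity.* On quadratics, we prove matching upper and lower bounds jointly in $\kappa$, $q$ and $m$. The lower bounds cover all constant stepsizes and all numbers of local steps.
- *General strongly convex objectives.* The unmodified algorithm is accelerated when $q_m\le1/4$. For every $q$, it converges with $O((1+q)\kappa)$ local steps per round, and for large $q$ this many are necessary.
- *Removing the threshold.* Damping the tracking update gives an accelerated rate for every $q$.

## 2 Problem Setup

There are $m\ge2$ clients, and the goal is to minimize $f=\frac1m\sum_jf_j$ over $\mathbb R^d$. All clients participate in every round. No similarity between the $f_j$ is assumed.

In the *strongly convex class*, each $f_j$ is $L$-smooth and $\mu$-strongly convex, gradients are exact, and $d$ is arbitrary. We write $\kappa=L/\mu$ and denote the minimizer of $f$ by $w^*$. The *quadratic class* consists of those instances in which each $f_j$ is quadratic.

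A parameter choice has *time constant* $N\ge1$ on a class if

$$
\mathbb E\|w^{(r)}-w^*\|^2=O(e^{-r/N})\qquad(r\to\infty)
$$

for every instance, every initial model, and every compressor satisfying Assumption 2 below. This corresponds to $O(N\log(1/\epsilon))$ rounds. The hidden constant may depend on everything except $r$, which makes lower bounds stronger.

Let $N_{\rm sc}$ and $N_{\rm quad}$ be the infima of the time constants on the two classes, over parameters that may depend on $L,\mu,m,q$. Clearly $N_{\rm sc}\ge N_{\rm quad}$.

## 3 Local Gradient Tracking under Compression

**Algorithm 1: FedCOMGATE$(\tau,\eta,\gamma)$ [1].** Choose $w^{(0)}$ and set $\delta_j^{(0)}=0$. In round $r$:

1. Client $j$ starts from $w_j^{(0,r)}=w^{(r)}$. With $\tilde g_j^{(k,r)}$ a gradient estimate of $f_j$ at its current point, it runs
$$w_j^{(k+1,r)}=w_j^{(k,r)}-\eta\big(\tilde g_j^{(k,r)}-\delta_j^{(r)}\big),\qquad k=0,\dots,\tau-1.$$
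2. It uploads $\Delta_j=Q\big((w^{(r)}-w_j^{(\tau,r)})/\eta\big)$.
3. The server broadcasts $\bar\Delta=\frac1m\sum_j\Delta_j$ and sets $w^{(r+1)}=w^{(r)}-\eta\gamma\bar\Delta$.
4. Client $j$ sets $\delta_j^{(r+1)}=\delta_j^{(r)}+\frac1\tau(\Delta_j-\bar\Delta)$.

Informally, three effects determine the behavior of this method.

First, if local runs are short, step 4 replaces the old tracking error by the centered compression noise. The mean squared tracking error is therefore multiplied by about $q_m$ per round.

Second, long local runs damp step 4. Along a direction of curvature $\lambda$, the local iterate stops moving after about $1/(\eta\lambda)$ steps, while step 4 still divides by $\tau$. Damping the flattest direction in this way slows the steepest direction by a further factor $\kappa$.

Third, compression noise also enters the global model. If the clients' Hessians are slightly misaligned, this noise causes further local displacement, which is compressed again. At $q_m=1$, this feedback forces a small $\gamma$ and produces the exponent $2/3$.

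**Comparison with DIANA and SCALLION.** These methods [3, 2] scale their control updates by a factor of order $1/(1+q)$ or smaller. DIANA has time constant $O(\kappa+\kappa q/m+q)$. It is suggested in [1] that a direct strongly convex analysis of FedCOMGATE might match or improve this bound. Our results confirm the suggestion for small $q$. They refute it when $q$, $m$ and $\kappa$ are all large.

**Comparison with ProxSkip and LoCoDL.** ProxSkip [4] showed that local steps can accelerate communication, and LoCoDL [5] extended this to independent unbiased compressors. Both draw the length of each local run at random, and LoCoDL also damps its control updates. Theorem 4.3 obtains acceleration under compression with a fixed $\tau$ and no damping.

## 4 Convergence Analysis

**Assumption 1 (Smoothness).** Each $f_j$ is $L$-smooth, and $f^*=\inf f>-\infty$.

**Assumption 2 (Compression).** For all $z$, $\mathbb EQ(z)=z$ and $\mathbb E\|Q(z)-z\|^2\le q\|z\|^2$. Every call to $Q$ uses independent randomness.

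**Assumption 3 (Gradient noise).** Gradient estimates use fresh independent samples, are unbiased, and have variance at most $\sigma^2$.

We call $Q$ *tight* if its variance bound is always an equality. For example, keeping $k$ random coordinates and rescaling is tight, with $q=d/k-1$. For this compressor, $q_m=1$ means $k/d=(m-1)/(2m-1)$, a fraction between one third and one half.

### 4.1 The stability threshold

**Theorem 4.1.** *Consider Algorithm 1 under Assumptions 1–3.*

- **Below the threshold.** *Let $q_m<1$, $\gamma\ge\sqrt m$ and $\eta=(1-q_m)/(250L\gamma\tau)$. Put $\zeta^2=\frac1m\sum_j\|\nabla f_j(w^{(0)})-\nabla f(w^{(0)})\|^2$. Then*
$$
\frac1R\sum_{r<R}\mathbb E\|\nabla f(w^{(r)})\|^2\le\frac{500L(f(w^{(0)})-f^*)}{(1-q_m)R}+\frac{2\zeta^2}{mR}+\frac{18\sigma^2}{(1-q_m)m\tau}.
$$
- **Above the threshold.** *Let $q_m>1$, let $Q$ be tight, and fix any $\eta,\gamma>0$ and $\tau\ge1$. Choose $0<\mu\le\min\{L,1/\eta\}$ with $\eta\tau\mu<(q_m-1)/2$. If $f_j(w)=\frac\mu2\|w\|^2$ for all $j$, gradients are exact, and $w^{(0)}\ne0$, then $\mathbb E\|\nabla f(w^{(r)})\|^2$ grows exponentially in $r$.*

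For fixed $q_m<1$, this gives $R=O(1/\epsilon)$ and $\tau=O(1/(m\epsilon))$ without (1). In the second case the clients are identical, so the instability comes from the tracker itself.

### 4.2 Exact round complexity for quadratic objectives

Write $t_+=\max\{t,0\}$, interpret $1/0$ as $\infty$, and define

$$
\mathcal M=\min\left\{\sqrt{\frac{\kappa}{m(1-q_m)_+}},\ \frac{\kappa^{2/3}}{m^{1/3}}\right\},\qquad
\mathcal N=\sqrt\kappa+\mathcal M+\kappa\,(q_m-1)_+ .
$$

**Theorem 4.2.** *For all $m\ge2$, $q>0$ and $\kappa\ge4$,*

$$
N_{\rm quad}=\Theta(\mathcal N),
$$

*with universal constants. The upper bound is attained with $\tau=O(\mathcal N)$. Every parameter choice with a finite time constant on the quadratic class has $\tau\ge\kappa(q_m-1)/8$.*

For fixed $m$, the transition takes place in a window $|q_m-1|\lesssim\kappa^{-1/3}$, throughout which the complexity is of order $\kappa^{2/3}$. For $q_m\ge2$, the complexity is of order $q\kappa$, however many clients there are.

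**Remark 1.** The lower bounds $\sqrt\kappa$ and $\kappa(q_m-1)_+$, and the bound on $\tau$, hold for each tight compressor, including random sparsification. The lower bound $\mathcal M$ uses a three-dimensional problem and a tight compressor designed for the purpose.

### 4.3 General strongly convex objectives

**Theorem 4.3.** *Consider Algorithm 1 on the strongly convex class, with $\eta=1/L$.*

- **Mild compression.** *If $q_m\le1/4$, then $\gamma=1/1024$ and $\tau=80\lceil\sqrt\kappa\rceil$ give time constant $O(\sqrt\kappa)$.*
- **Arbitrary compression.** *For every $q$, the choice $\gamma=1/(2+2q/m)$ and $\tau=\lceil2(1+q)\kappa\rceil$ gives time constant $1+\tau$.*

*Consequently, for $\kappa\ge4$, we have $N_{\rm sc}=\Theta(\sqrt\kappa)$ if $0<q_m\le1/4$, and $N_{\rm sc}=\Theta(q\kappa)$ if $q_m\ge2$.*

The first case includes natural compression [6], for which $q=1/8$. The second recovers the round count of [1] without (1), but in the opposite parameter regime. The analysis in [1] keeps $\eta\tau L<1$ to limit client drift. Under strong compression, stability requires local runs long enough to nearly solve the corrected local problems.

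**Remark 2.** The upper bounds in Theorems 4.2 and 4.3 are non-asymptotic. Their proofs give, for every $r$,

$$
\mathbb E\|w^{(r)}-w^*\|^2\le2e^{-r/N}\Big(\|w^{(0)}-w^*\|^2+\frac{\eta^2\tau^2}{m}\sum_j\|\nabla f_j(w^*)\|^2\Big).
$$

The last result shows that the transition is caused by the fixed coefficient in step 4.

**Theorem 4.4.** *Replace $1/\tau$ in step 4 by $\beta/\tau$. Choose $\beta=1/(4+4q)$, $\gamma=1/(4+4q/m)$, $\eta=1/L$ and $\tau=\lceil\sqrt{\kappa\beta/\gamma}\rceil$. On the strongly convex class, this method has time constant*

$$
4\sqrt{\kappa(1+q)(1+q/m)}+20(1+q).
$$

**Remark 3.** The damping is borrowed from DIANA. The bound for LoCoDL has a first term of the same order and a second term of order $(1+q)(1+q/m)$. For $q\ge m$, Theorem 4.4 has the optimal order $q+(1+q/\sqrt m)\sqrt\kappa$. Accelerated DIANA attains that order for all $q$ by using momentum [7].

## 5 Conclusion

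FedCOMGATE has a critical compression variance $m/(m-1)$. On quadratics, its optimal round complexity has exponent $1/2$, $2/3$ or $1$ in the condition number, according to whether the variance is below, at or above this value. Local steps provide acceleration below the threshold and stability above it.

For general strongly convex objectives, our bounds match when $q_m\le1/4$ and when $q_m$ exceeds $1$ by a fixed margin. We do not know whether the formula of Theorem 4.2 holds for this larger class in the remaining range.

---

# Appendix

Appendix A discusses further related work, and Appendix B collects notation and basic identities. Appendix C proves Theorem 4.1, Appendix D proves Theorem 4.2, and Appendix E proves Theorems 4.3 and 4.4.

## A Additional Related Work

**Local steps with drift correction.** Without compression and with $\gamma=1$, Algorithm 1 is VRL-SGD [8]. It is closely related to SCAFFOLD [9] and Local Exact-Diffusion [10]. BiCoLoR [11] extends the approach of LoCoDL to compression in both directions. Sharp analyses of individual algorithms have recently been given for SCAFFOLD under Hessian similarity [12] and for error feedback [13]. Stich [14] observed that shared linear compressors remove the effect of heterogeneity on the compression error. Such compressors satisfy (1), but they are not independent across clients.

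**Techniques.** The feedback argument in Appendix D.2 is an instance of the mean-square small-gain principle from stochastic control; see [15]. The energy $V$ below is the usual primal-dual one, as in [4]. Lemma E.1 is a discrete version of Brézis's weighted energy estimate for gradient flows [16], and uses the two-gradient descent inequality found in [17]. Moreau envelopes have been used to build merit functions for splitting methods, for example in [18].

## B Some Definitions and Notation

For $m$-tuples of vectors, define

$$
\langle z,z'\rangle=\frac1m\sum_j\langle z_j,z_j'\rangle,\qquad \bar z=\frac1m\sum_jz_j,\qquad Pz=z-\bar z.
$$

A single vector is identified with a constant tuple, so $\|z\|^2=\|\bar z\|^2+\|Pz\|^2$. A superscript $+$ denotes the next round. In one-round inequalities, expectations are conditional on the state at the start of the round, unless stated otherwise.

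Put $T=\eta\tau$, $\ell=TL$ and $u=T\mu$. The local displacement and the compression noise are

$$
s_j=w^{(r)}-w_j^{(\tau,r)},\qquad n_j=\eta\Delta_j-s_j.
$$

Algorithm 1 reads $w^+=w-\gamma(\bar s+\bar n)$ and $T\delta^+=T\delta+P(s+n)$. In particular, $\bar\delta=0$ in every round. Given $s$, the $n_j$ are independent and centered, so

$$
\mathbb E\big[\|Pn\|^2\mid s\big]\le q_m\|s\|^2,\qquad \mathbb E\big[\|\bar n\|^2\mid s\big]\le\frac qm\|s\|^2. \tag{2}
$$

Both are equalities for a tight compressor.

On the strongly convex class, define

$$
x=w^{(r)}-w^*,\qquad v_j=T\big(\delta_j^{(r)}-\nabla f_j(w^*)\big),\qquad y=x-s,\qquad h=v+s.
$$

Then $\bar v=0$, and

$$
x^+=x-\gamma(\bar s+\bar n),\qquad v^+=v+P(s+n). \tag{3}
$$

Every initial state $(x,v)$ with $\bar v=0$ can be realized by adding linear terms to the $f_j$.

The function $F_j(z)=T[f_j(w^*+z)-f_j(w^*)-\langle\nabla f_j(w^*),z\rangle]$ is $\ell$-smooth and $u$-strongly convex, with minimum $F_j(0)=0$. The local run consists of $\tau$ gradient steps of size $1/\tau$ on $\phi_j=F_j-\langle v_j,\cdot\rangle$. It starts at $x$ and ends at $y_j$. Thus $h_j$ is the average of $\nabla F_j$ over the first $\tau$ points of the run.

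Let $V=\|v\|^2+\|x\|^2/\gamma$. Since $\langle v,x\rangle=0$,

$$
\langle v-x,s\rangle=-\langle h,y\rangle-\|s\|^2. \tag{4}
$$

Expanding (3) therefore gives

$$
\mathbb EV^+-V=-2\langle h,y\rangle-\|s\|^2-(1-\gamma)\|\bar s\|^2+\mathbb E\|Pn\|^2+\gamma\,\mathbb E\|\bar n\|^2. \tag{5}
$$

We often use the Cauchy–Schwarz inequality in the form

$$
\|z+z'\|^2\le(t+t')\big(\|z\|^2/t+\|z'\|^2/t'\big),\qquad t,t'>0. \tag{6}
$$

**Lemma B.1.** *Suppose $F_j$ is quadratic. Along an eigenvector of its Hessian with eigenvalue $a>0$, the scalar components satisfy*

$$
s=\alpha(ax-v),\qquad \alpha=\alpha(a)=\frac1\tau\sum_{k<\tau}(1-a/\tau)^k.
$$

*If $a\le\tau$, put $c=1/\alpha-1$ and $b=a-c$. Then*

$$
h=bx+cy=ax-cs=ay+bs,
$$

$$
\frac1{1+a}\le\alpha\le\min\Big\{1,\frac1a\Big\},\qquad 0\le1-b\le\frac1{1+a/2},\qquad 0\le c\le a.
$$

*If also $\tau\ge2$, then $c\ge a/4$.*

*Proof.* Each local step multiplies the gradient of $\phi_j$ by $1-a/\tau$. This gives the formula for $s$. The formulas for $h$ follow from $v=ax-s/\alpha$ and $y=x-s$.

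Let $z=(1-a/\tau)^\tau\in[0,e^{-a}]$. Then $a\alpha=1-z\le1$. Also $\alpha\le1$, so $c\ge0$. Next,

$$
0\le 1-b=\frac{az}{1-z}\le\frac a{e^a-1}\le\frac1{1+a/2}.
$$

Hence $b\ge0$, which gives $c\le a$ and $\alpha\ge1/(1+a)$.

Finally, the sequence $k\mapsto1-(1-a/\tau)^k$ is concave, vanishes at $0$, and equals $a\alpha$ at $\tau$. Averaging over $k<\tau$ gives $1-\alpha\ge\frac{\tau-1}{2\tau}a\alpha$. For $\tau\ge2$, this implies $c\ge a/4$. ∎

If every $F_j$ has Hessian $aI$, then $\bar s=a\alpha x$ and $Ps=-\alpha v$. For a tight compressor, (2) and (3) then yield

$$
\mathbb Ex^+=(1-\gamma a\alpha)x,\qquad
\mathbb E\|v^+\|^2=(1-\alpha)^2\|v\|^2+q_m\|s\|^2\ge\big[(1-\alpha)^2+q_m\alpha^2\big]\|v\|^2. \tag{7}
$$

## C Results for the Stability Threshold

### C.1 Convergence below the threshold

Let $\chi=1-q_m$, $\lambda=\chi/250$ and $\varsigma=\sigma/\sqrt\tau$. The parameters satisfy $\gamma\ell=\lambda$ and $\ell\le\lambda/\sqrt m$, and we have $q\le2$. In this subsection expectations are unconditional, and $[z]=(\mathbb E\|z\|^2)^{1/2}$. In round $r$, define

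$$
G_j=\nabla f_j(w^{(r)})-\delta_j^{(r)},\qquad g_r=[\nabla f(w^{(r)})]=[\bar G],\qquad Y_r=[G]+\varsigma.
$$

**Local drift.** Write $s/T=G+D+\xi$. Here $D_j$ is the average over $k<\tau$ of $\nabla f_j(w_j^{(k,r)})-\nabla f_j(w^{(r)})$, and $\xi_j$ is the average sampling error. The latter is centered given the start of the round, with $[\xi]\le\varsigma$ and $[\bar\xi]\le\varsigma/\sqrt m$.

Let $Z=\max_{k\le\tau}[(w_j^{(k,r)}-w^{(r)})_j]$. Summing the local updates gives $Z\le TY_r+\ell Z$, so $Z\le2TY_r$. Therefore

$$
[D]\le2\lambda Y_r/\sqrt m,\qquad [s/T]\le(1+2\lambda)Y_r.
$$

The model update is $w^+-w=-(\lambda/L)p$, where $p=(\bar s+\bar n)/T$. By (2),

$$
[p]\le g_r+(2\lambda+1+2\sqrt2)Y_r/\sqrt m\le g_r+4Y_r/\sqrt m\le5Y_r.
$$

**Tracking error.** Step 4 gives

$$
PG^+=P\big(\nabla f_j(w^+)-\nabla f_j(w)\big)_j-P(D+\xi)-Pn/T.
$$

Using $\sqrt{q_m}\le1-\chi/2$ and $9\lambda\le\chi/4$, we get

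$$
[PG^+]\le7\lambda Y_r+\varsigma+\sqrt{q_m}(1+2\lambda)Y_r\le(1-\chi/4)[G]+2\varsigma.
$$

By convexity of the square, $[PG^+]^2\le(1-\chi/4)[G]^2+16\varsigma^2/\chi$. Since $[G]^2=g_r^2+[PG]^2$ and $Y_r^2\le2[G]^2+2\varsigma^2$, summation gives

$$
\sum_{r<R}Y_r^2\le\frac8\chi\Big(\zeta^2+\sum_{r<R}g_r^2\Big)+\frac{130R\varsigma^2}{\chi^2}. \tag{8}
$$

**Descent.** Smoothness implies

$$
\frac L\lambda\,\mathbb E\big(f(w^+)-f(w)\big)\le-g_r^2+g_r[D]+\frac\lambda2[p]^2\le-(1-2\lambda)g_r^2+\frac{17\lambda}mY_r^2.
$$

Sum over $r<R$ and substitute (8). The coefficient of $-\sum_r g_r^2$ is at least $1-2\lambda-136/(250m)\ge1/2$. Rearranging proves the stated bound. ∎

### C.2 Divergence above the threshold

Here $a=u\le\tau$ and $\alpha\ge1/(1+u)>2/(1+q_m)$. Hence $\Lambda=(1-\alpha)^2+q_m\alpha^2>1$.

Initially $v=0$ and $s=u\alpha x\ne0$. Thus (7) gives $\mathbb E\|v^{(1)}\|^2>0$ and $\mathbb E\|v^{(r)}\|^2\ge\Lambda^{r-1}\mathbb E\|v^{(1)}\|^2$. Finally,

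$$
\mathbb E\|x^{(r+1)}\|^2\ge\gamma^2\,\mathbb E\|\bar n^{(r)}\|^2\ge\frac{\gamma^2q\alpha^2}m\,\mathbb E\|v^{(r)}\|^2.
$$

Since $\nabla f(w)=\mu x$, the claim follows. ∎

## D Results for Quadratic Objectives

### D.1 Upper bound

We add to $V$ a term that is linear in $v$. Such a term leaves the coefficient of $\mathbb E\|Pn\|^2$ unchanged, which is what allows the exact threshold.

**Lemma D.1.** *Suppose $\tau\ge2$, $\ell\le\tau$, $u\le1$, $\gamma\le1/16$, and*

$$
q_m-1+\frac{3\gamma q}m\le\frac u{48}. \tag{9}
$$

*Then the time constant on the quadratic class is $O(\kappa u+1/(\gamma u))$.*

*Proof.* Let $A_j$ be the Hessian of $F_j$. Apply the functions of Lemma B.1 to define $B_j=b(A_j)$ and $C_j=c(A_j)$. They act on tuples client by client, and $0\preceq B\preceq I$. Put

$$
W=V-2\langle v,Bx\rangle,\qquad \Phi=\langle x,Bx\rangle+\langle y,Cy\rangle.
$$

Then $|W-V|\le\sqrt\gamma\,V\le V/4$.

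In an eigenbasis of each $A_j$, we have $h=bx+cy$ and $s=x-y$. Hence

$$
\langle h,y\rangle+\langle s,Bx\rangle=\Phi. \tag{10}
$$

Lemma B.1 also gives $u/3\le b\le1$, $1/b+1/c=a/(bc)\le4/b$, and $a(1-b)^2\le1$. Applying (6) in each eigendirection yields

$$
\|x\|^2\le\frac{3\Phi}u,\quad \|s\|^2\le\frac{12\Phi}u,\quad \|h\|^2\le\ell\Phi,\quad \|Bx\|^2\le\Phi,\quad \|(I-B)h\|^2\le\Phi. \tag{11}
$$

By (3), the expected change of $-2\langle v,Bx\rangle$ is

$$
-2\langle s,Bx\rangle+2\langle\bar s,Bx\rangle+2\gamma\langle h-\bar s,B\bar s\rangle+2\gamma\,\mathbb E\langle Pn,B\bar n\rangle.
$$

The tuple $h-\bar s$ has mean zero, so

$$
\langle h-\bar s,B\bar s\rangle=-\langle h-\bar s,(I-B)\bar s\rangle\le-\langle(I-B)h,\bar s\rangle+\|\bar s\|^2.
$$

Independence gives $\mathbb E\langle Pn,B\bar n\rangle\le\mathbb E\langle n,B\bar n\rangle\le(q/m)\|s\|^2$. Combining these bounds with (2), (5) and (10),

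$$
\mathbb EW^+-W\le-2\Phi+2\langle Bx-\gamma(I-B)h,\bar s\rangle-(1-3\gamma)\|\bar s\|^2+\Big(q_m-1+\frac{3\gamma q}m\Big)\|s\|^2.
$$

By (11), the two middle terms sum to at most $(1+\gamma)^2\Phi/(1-3\gamma)\le3\Phi/2$. By (9) and (11), the last term is at most $\Phi/4$. Thus $\mathbb EW^+\le W-\Phi/4$. Finally,

$$
V\le2\|h\|^2+2\|s\|^2+\frac{\|x\|^2}\gamma\le\Big(2\ell+\frac{24}u+\frac3{\gamma u}\Big)\Phi.
$$

Since $\ell=\kappa u$, the lemma follows. ∎

*Proof of the upper bound in Theorem 4.2.* If $q_m>1+1/96$, then $1+q=O(q_m-1)$, and the second part of Theorem 4.3 applies. Its proof in Appendix E does not use this appendix.

Otherwise $q\le3$. Put $\chi=(1-q_m)_+$ and choose

$$
u=\max\Big\{\kappa^{-1/2},\ \frac{\mathcal M}\kappa,\ 96(q_m-1)_+\Big\}\le1,\qquad
\gamma=\min\Big\{\frac1{16},\ \frac m9\Big(\chi+\frac u{96}\Big)\Big\}.
$$

Take $\tau=\lceil\kappa u\rceil\ge2$ and $\eta=u/(\mu\tau)$. Then $\ell\le\tau$. Condition (9) holds because $q_m-1\le u/96-\chi$ and $3\gamma q/m\le\chi+u/96$. We have $\kappa u=O(\mathcal N)$, and

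$$
\frac1{\gamma u}\le16\sqrt\kappa+\frac{864}{mu(\chi+u)}.
$$

Since $u\ge\mathcal M/\kappa$,

$$
\frac1{mu(\chi+u)}\le\min\Big\{\frac\kappa{m\chi\mathcal M},\ \frac{\kappa^2}{m\mathcal M^2}\Big\}=\mathcal M.
$$

Lemma D.1 now gives time constant $O(\mathcal N)$. ∎

### D.2 Lower bound

Suppose $(\tau,\eta,\gamma)$ has time constant $N$ on the quadratic class, and put $K=3N$. Use the tight compressor

$$
Q(z)=z+\sqrt q\,\varepsilon\|z\|e_1,
$$

where $\varepsilon$ is a uniform random sign. Steps 1 and 2 use only its tightness.

We have $\mathbb E\|x^{(r+1)}-x^{(r)}\|^2\ge\gamma^2(q/m)\mathbb E\|s^{(r)}\|^2$. Therefore

$$
\mathbb E\|s^{(r)}\|^2=O(e^{-r/N}) \tag{12}
$$

on every instance.

**Step 1: equal Hessians.** Give every $F_j$ the Hessian $aI$, where $a\in[u,\ell]$, and start with $x\ne0$ and $v\ne0$. The first relation in (7) forces $|1-\gamma a\alpha|\le e^{-1/(2N)}$, so $\alpha>0$.

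Since $\|s\|^2\ge\alpha^2\|v\|^2$, the second relation and (12) force $(1-\alpha)^2+q_m\alpha^2\le e^{-1/N}$. Using $1-e^{-1/(2N)}\ge1/K$, we obtain

$$
\frac1K\le\gamma a\alpha(a)\le2,\qquad \frac1K\le\alpha(a)<\frac2{1+q_m}\qquad\text{for all }a\in[u,\ell]. \tag{13}
$$

**Step 2: consequences for the parameters.** If $\tau=1$, the algorithm depends on $\eta$ and $\gamma$ only through their product, so we may take $\eta=1/L$.

Suppose $\tau\ge2$ and $t=\eta L-1>3$. Then

$$
\alpha(\ell)=\frac{1-(-t)^\tau}{\tau(1+t)}
$$

is negative for even $\tau$, and is at least $3^\tau/(4\tau)>2$ for odd $\tau$. Both cases contradict (13).

Hence $\eta\le4/L$. Restrict attention to the subclass with smoothness $L/4$, and redefine $L$, $\kappa$ and $\ell$ accordingly. This changes $\mathcal N$ by a factor of at most four, and ensures $\ell\le\tau$. Lemma B.1 and (13) give

$$
\ell\le K,\qquad \gamma u\ge\frac1K,\qquad \gamma\le2+\frac2\ell,\qquad u>\frac{q_m-1}2. \tag{14}
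$$

Thus both $K$ and $\tau$ are at least $\ell=\kappa u\ge\kappa(q_m-1)/2$. In terms of the original condition number, this proves the bound on $\tau$. Moreover,

$$
\kappa=\frac\ell u\le K\gamma\ell\le2K(K+1),
$$

so $K=\Omega(\sqrt\kappa)$.

It remains to prove $K=\Omega(\mathcal M)$. We may assume $q_m\ge1/2$, since otherwise $\mathcal M\le\sqrt\kappa$. We may also assume $K\le\kappa/16$, since $\mathcal M\le\kappa$. By (14), $1/\ell\le\gamma K/\kappa\le\gamma/16$, and hence $\gamma<3$. With $\rho=3K/\kappa$, we conclude that

$$
\max\{u,1/\ell\}\le\rho\le\frac14,\qquad \gamma\ge\frac\kappa{K^2}. \tag{15}
$$

**Step 3: misaligned Hessians.** In $\mathbb R^3$, define

$$
\omega_j=\cos\frac{2\pi j}m\,e_2+\sin\frac{2\pi j}m\,e_3,\qquad
\nu_j=\sqrt\rho\,e_1+\sqrt{1-\rho}\,\omega_j,
$$

and give $F_j$ the Hessian $A_j=uI+(\ell-u)\nu_j\nu_j^\top$. Note that $\sum_j\omega_j=0$.

Let $n^*$ be the unit-norm tuple with $\sqrt m\,e_1$ at one client and zero elsewhere. Let $\Gamma$ be the sum of $\|s^{(r)}\|^2$ over all $r\ge0$ along the *noiseless* recursion started at

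$$
(x,v)=(-\gamma\bar n^*,Pn^*).
$$

By symmetry, $\Gamma$ does not depend on the chosen client.

The noiseless recursion is linear. So the actual displacement is its noiseless value plus the responses to all earlier noise terms. These terms are orthogonal in mean square, because each has its own independent sign. For $S=\sum_r\mathbb E\|s^{(r)}\|^2$, this gives

$$
S=S_0+q\Gamma S,
$$

where $S_0$ is the noiseless contribution. Choose the initial state so that $S_0>0$. By (12), $S$ is finite, and therefore

$$
q\Gamma<1. \tag{16}
$$

Now let $U$ shift the clients cyclically and rotate by $2\pi/m$ about $e_1$. This isometry commutes with the noiseless recursion and with the map $(x,v)\mapsto s$. It fixes $(-\gamma\bar n^*,0)$, while $\sum_{k<m}U^k$ annihilates $(0,Pn^*)$. The displacements generated by these two states are therefore orthogonal in every round. Hence $\Gamma=\Gamma_x+\Gamma_v$, where the two terms are the corresponding sums.

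**Step 4: the response to tracker noise.** In the state $(0,Pn^*)$, each $v_j$ is parallel to $e_1$. A fraction $1-\rho$ of its squared norm lies in the eigenspace of $A_j$ with eigenvalue $u$. The first round alone gives

$$
\Gamma_v\ge\alpha(u)^2(1-\rho)\|Pn^*\|^2\ge(1-3\rho)\Big(1-\frac1m\Big). \tag{17}
$$

**Step 5: the response to model noise.** Each $A_j$ preserves the plane spanned by $e_1$ and $\omega_j$, and acts by the same matrix in this basis. So the trajectory from $(-\gamma\bar n^*,0)$ keeps the form $x=\xi e_1$, $v_j=\psi\omega_j$. In that plane, the components of $s_j$ along the eigenvectors for $\ell$ and $u$ are

$$
\ell\alpha(\ell)\big(\sqrt\rho\,\xi-\sqrt{1-\rho}\,\psi/\ell\big),\qquad
\alpha(u)\big(\sqrt\rho\,\psi+u\sqrt{1-\rho}\,\xi\big).
$$

Both prefactors are at least $1/(1+\rho)\ge4/5$. By (15) and the triangle inequality,

$$
\|s\|\ge\frac45(\sqrt\rho-\rho)\sqrt{\xi^2+\psi^2}\ge\frac25\sqrt{\rho(\xi^2+\psi^2)}. \tag{18}
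$$

Along the first eigenvector, $h=v+s$ and $\ell y=v+(1-b)s$, so $|hy|\le(|v|+|s|)^2/\ell$. Along the second, $h=ux-cs$ with $0\le c\le u$, so $|hy|\le u(|x|+|s|)^2$. Together with (18), these give

$$
\langle h,y\rangle\le2\rho\big(\xi^2+\psi^2+\|s\|^2\big)\le13\|s\|^2.
$$

The noiseless form of (5) now implies $V-V^+\le28\|s\|^2$. Since $\Gamma_x$ is finite, (18) shows that $V\to0$. Initially $V=\gamma/m$. Hence

$$
\Gamma_x\ge\frac\gamma{28m}. \tag{19}
$$

**Step 6: conclusion.** Combining (16), (17) and (19), and using $q\ge q_m$,

$$
q_m\Big(1-3\rho+\frac\gamma{28m}\Big)<1.
$$

By (15) and $q_m\ge1/2$, it follows that

$$
\frac\kappa{28mK^2}\le2(1-q_m)_++\frac{9K}\kappa.
$$

One of the two terms on the right is at least half of the left side. Thus either $K^2\ge\kappa/(112m(1-q_m)_+)$ or $K^3\ge\kappa^2/(504m)$. In both cases $K=\Omega(\mathcal M)$. ∎

## E Results for General Strongly Convex Objectives

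Throughout this appendix $\eta=1/L$, so $\ell=\tau$ and $u=\tau/\kappa$. In the two lemmas we fix a client and omit its index. Its local iterates are $z_0=x,\dots,z_\tau=y$. Put

$$
g_k=\frac{\nabla\phi(z_k)}\tau,\qquad \mathcal E=\sum_{k<\tau}k\|g_k\|^2.
$$

We use the standard inequality for a convex $\ell$-smooth function [19, Theorem 2.1.5]:

$$
D(p,z):=\phi(p)-\phi(z)-\langle\nabla\phi(z),p-z\rangle\ge\frac1{2\ell}\|\nabla\phi(p)-\nabla\phi(z)\|^2. \tag{20}
$$

**Lemma E.1.** *The values $\phi(z_k)$ are nonincreasing. For every $p$ and $1\le J\le\tau$,*

$$
\|x-p\|^2-\|z_J-p\|^2\ge\frac{2J}\tau\big(\phi(z_J)-\phi(p)\big)+\frac2\tau\sum_{k<J}D(p,z_k)+2\sum_{k<J}k\|g_k\|^2. \tag{21}
$$

*In particular,*

$$
2\langle h,y\rangle+\|s\|^2\ge u\|y\|^2+\frac{\|h\|^2}\ell+2\mathcal E. \tag{22}
$$

*Proof.* Applying (20) to $D(z_k,z_{k+1})$ gives

$$
\phi(z_k)-\phi(z_{k+1})\ge\frac\tau2\big(\|g_k\|^2+\|g_{k+1}\|^2\big).
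$$

Multiplying by $k+1$ and summing,

$$
\sum_{k<J}\big(\phi(z_k)-\phi(z_J)\big)\ge\frac\tau2\sum_{k<J}(2k+1)\|g_k\|^2.
$$

To obtain (21), insert this bound in the sum over $k<J$ of the identities

$$
\|z_k-p\|^2-\|z_{k+1}-p\|^2=\frac2\tau\big(\phi(z_k)-\phi(p)+D(p,z_k)\big)-\|g_k\|^2.
$$

For (22), take $p=0$ and $J=\tau$. The left side of (21) is $2\langle s,y\rangle+\|s\|^2$. Strong convexity gives $2\phi(y)\ge u\|y\|^2-2\langle v,y\rangle$, and $\phi(0)=0$. Finally, (20) and Jensen's inequality give $\frac2\tau\sum_kD(0,z_k)\ge\|h\|^2/\ell$. ∎

From now on, $\mathcal E$ denotes the average over clients whenever it appears with tuples. Equations (2), (5) and (22) imply

$$
\mathbb EV^+-V\le-u\|y\|^2-\frac{\|h\|^2}\ell-2\mathcal E-(1-\gamma)\|\bar s\|^2+\Big(q_m+\frac{\gamma q}m\Big)\|s\|^2. \tag{23}
$$

### E.1 Main result for mild compression

The quantity $\mathcal E$ gives little weight to the first local steps, so it does not directly pay for the noise in (23). The next lemma controls those steps through a proximal point. This point is used only in the analysis.

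**Lemma E.2.** *Let $\theta=1/16$, and suppose $J=\theta\tau\ge5$ is an integer. Let $p$ minimize $\phi(p)+\|p-x\|^2/(2\theta)$, and put*

$$
t=x-p,\qquad \mathcal A=2\langle t,s\rangle-\|t\|^2.
$$

*Then $\|s\|^2\le3(\mathcal A+2\mathcal E)$.*

*Proof.* We have $\nabla\phi(p)=t/\theta$ and $y-p=t-s$. Monotonicity of the values and convexity give

$$
\phi(z_J)-\phi(p)\ge\phi(y)-\phi(p)\ge\frac{\langle t,t-s\rangle}\theta.
$$

Substituting in (21) yields $\|z_J-p\|^2\le\mathcal A$. For the rest of the run, Cauchy–Schwarz gives

$$
\|y-z_J\|^2\le\mathcal E\sum_{k=J}^{16J-1}\frac1k\le\Big(\ln16+\frac15\Big)\mathcal E\le3\mathcal E.
$$

Therefore $\|s\|^2=\mathcal A+\|y-p\|^2\le3\mathcal A+6\mathcal E$. ∎

*Proof of the first part of Theorem 4.3.* The Moreau envelope

$$
M_j(z)=\min_p\Big\{F_j(p)+\frac{\|p-z\|^2}{2\theta}\Big\}
$$

is convex and satisfies $0\le M_j(z)\le\|z\|^2/(2\theta)$. At $z=x+\theta v_j$, its minimizer is the point $p$ of Lemma E.2, so its gradient is $v_j+t_j/\theta$. Define

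$$
W=V+\theta\|v\|^2-\frac2m\sum_jM_j(x+\theta v_j).
$$

Since $\|x+\theta v\|^2=\|x\|^2+\theta^2\|v\|^2$ and $\gamma/\theta=1/64$, we have $\frac{63}{64}V\le W\le\frac{17}{16}V$.

The expected change of $\theta\|v\|^2$ is at most

$$
2\theta\langle v,s\rangle+\theta\|Ps\|^2+\theta q_m\|s\|^2.
$$

By convexity, the expected change of the last term of $W$, including its sign, is at most

$$
-2\langle v+t/\theta,\ \theta Ps-\gamma\bar s\rangle=-2\theta\langle v,s\rangle-2\langle t,s\rangle+2(1+\gamma/\theta)\langle t,\bar s\rangle.
$$

Add these two bounds to (23). Since $(1+\gamma/\theta)^2\le1+\theta-\gamma$, the terms involving $\bar s$ satisfy

$$
2(1+\gamma/\theta)\langle t,\bar s\rangle-(1+\theta-\gamma)\|\bar s\|^2\le\|t\|^2.
$$

With $\mathcal A$ also averaged over clients, we obtain

$$
\mathbb EW^+-W\le-u\|y\|^2-\frac{\|h\|^2}\ell-(\mathcal A+2\mathcal E)+\Big(\theta+(1+\theta)q_m+\frac{\gamma q}m\Big)\|s\|^2.
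$$

As $q/m\le q_m\le1/4$, the last coefficient is at most

$$
\frac1{16}+\frac{17}{64}+\frac1{4096}<\frac13-\frac1{250}.
$$

Apply Lemma E.2, and then apply (6) to $x=y+s$ and $v=h-s$:

$$
\mathbb EW^+-W\le-u\|y\|^2-\frac{\|h\|^2}\ell-\frac{\|s\|^2}{250}\le-\frac{\|x\|^2}{1/u+500}-\frac{\|v\|^2}{\ell+500}.
$$

Both $1/u$ and $\ell$ are $O(\sqrt\kappa)$, and $\gamma$ is a constant. Hence $\mathbb EW^+\le(1-\Omega(\kappa^{-1/2}))W$. ∎

### E.2 Main result for arbitrary compression

*Proof of the second part of Theorem 4.3.* Since $\gamma(1+q/m)=1/2$,

$$
\frac{\mathbb E\|x^+\|^2-\|x\|^2}\gamma\le-2\langle x,s\rangle+\frac12\|s\|^2=\|y\|^2-\|x\|^2-\frac12\|s\|^2.
$$

Let $W=V+u\|x\|^2/\gamma$. Add $u$ times this inequality to (23), and use $q_m+\gamma q/m\le q$ and $u\ge2+2q$. This gives

$$
\mathbb EW^+-W\le-u\|x\|^2-\frac{\|h\|^2}\ell-\|s\|^2\le-u\|x\|^2-\frac{\|v\|^2}{1+\tau}.
$$

The coefficient of $\|x\|^2$ in $W$ is

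$$
\frac{1+u}\gamma\le\frac32u(2+q)\le u(1+\tau).
$$

Hence $\mathbb EW^+\le\big(1-\frac1{1+\tau}\big)W$. The matching lower bounds follow from Theorem 4.2 and $N_{\rm sc}\ge N_{\rm quad}$. ∎

### E.3 Main result for damped tracking

*Proof of Theorem 4.4.* The tracker update is now $v^+=v+\beta P(s+n)$, and (4) and (22) are unchanged. Let $W=\|v\|^2/\beta+\|x\|^2/\gamma$. Since $\beta(1+q)+\gamma(1+q/m)=1/2$,

$$
\begin{aligned}
\mathbb EW^+-W&\le2\langle v-x,s\rangle+\frac12\|s\|^2\\
&\le-u\|y\|^2-\frac{\|h\|^2}\ell-\frac12\|s\|^2\\
&\le-\frac{\|x\|^2}{\kappa/\tau+4}-\frac{\|v\|^2}{\tau+4}.
\end{aligned}
$$

The time constant is therefore at most

$$
\max\Big\{\frac{\kappa/\tau+4}\gamma,\ \frac{\tau+4}\beta\Big\}\le\sqrt{\frac\kappa{\beta\gamma}}+\frac5\beta,
$$

which is the stated bound. ∎
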